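\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A polynomial-time Newton-Shamanskii iteration for M/G/1-type and
GI/M/1-type Markov chains with exponentially long jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrices $G$ and $R$ of M/G/1-type and GI/M/1-type Markov chains solve
equations of degree $N$ with $m\times m$ coefficients. We consider rational data
in which jump lengths are written in binary, so that $N$ may be exponential in
the input length. We show that a rounded Newton-Shamanskii iteration computes
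every entry of $G$, and every finite entry of $R$, as a floating-point number
with relative error $\eps$, in deterministic time polynomial in the input length
and $\log(1/\eps)$. The drift is arbitrary and the phase process may be
reducible. If each row of the data has a common denominator at most $2^b$, then
$O(mb+\log N+\log(1/\eps))$ updates of the derivative suffice, and on some chains
the exact iteration needs this many steps. For irreducible positive recurrent
chains we also obtain the steady state probabilities of level $h$, with a cost
polynomial in $h$ for the M/G/1 type and in $\log h$ for the GI/M/1 type. If long
jumps are allowed in both directions, computing first passage probabilities to a
prescribed number of bits is \#P-hard, even with one phase and one downward jump
length.

\vspace{2mm}\noindent\textbf{Keywords}: Markov chains, Newton-Shamanskii
iteration, Minimal nonnegative solution, Polynomial time, Entrywise relative
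error.
\end{abstract}

\section{Introduction}
We begin with notation. Inequalities between matrices are meant entry by entry,
$I$ is the identity, and $e$ is the column of ones. For a square matrix $M\geq0$
we put $M^*=\sum_{r\geq0}M^r$. A linear map on $\mathbb{R}^{m\times m}$ is
identified with its $m^2\times m^2$ matrix. Markov chains (MCs) of M/G/1 type and
of GI/M/1 type have, respectively, the transition matrices
\begin{equation}\label{chains}
P=\begin{bmatrix}
B_0&B_1&B_2&\cdots\\
C&A_1&A_2&\cdots\\
&A_0&A_1&\ddots\\
&&\ddots&\ddots
\end{bmatrix},\qquad
P=\begin{bmatrix}
B_0&C&&\\
B_1&A_1&A_0&\\
B_2&A_2&A_1&\ddots\\
\vdots&\vdots&\ddots&\ddots
\end{bmatrix}.
\end{equation}
The block index of a state is its level, and its position in the block is its
phase. The $A_v$ are $m\times m$ and vanish for $v>N$, where $N\geq2$. The two
types are analyzed through the minimal nonnegative solutions of
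\begin{equation}\label{eqG}
G=\sum_{v=0}^NA_vG^v
\end{equation}
and
\begin{equation}\label{eqR}
R=\sum_{v=0}^NR^vA_v,
\end{equation}
see \cite{Neuts89,Neuts81}. We assume that $A=\sum_vA_v$ is stochastic, but not
that it is irreducible. In this generality $R$ may have infinite entries, and we
use the convention $0\cdot\infty=0$. Each closed communicating class of $A$, with
stationary vector $p$, has its own value $\rho=p^T\sum_vvA_ve$. We call the class
\emph{critical} if $\rho=1$.

Eq.~\eqref{eqG} can be solved by functional iterations \cite{Neuts89}, cyclic
reduction \cite{BM} and Newton's iteration \cite{Lat}; see \cite{BLM} for a
survey. P\'erez, Telek and Van Houdt \cite{PTV} lowered the cost of a Newton
step. Guo \cite{Guo} proposed to keep one derivative for several steps, and
proved that this Newton-Shamanskii iteration converges monotonically when $A$ is
irreducible and $\rho\neq1$. The operation counts given for these methods grow at
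least linearly with $N$. Worst-case bounds for the whole computation are known
for $N=2$. Etessami, Wojtczak and Yannakakis \cite{EWY} showed that polynomially
many steps of a decomposed Newton method approximate $G$. Stewart, Etessami and
Yannakakis \cite{SEY} obtained polynomial time in the Turing model. Their result
extends to larger $N$ by cutting each jump into unit steps, at a cost polynomial
in $N$.

A batch of $N$ customers, however, is described by $\log_2N$ bits. We ask whether
the chain can be solved in time polynomial in the length of such a description.
Throughout, the data are rational and the sequence $A_0,\dots,A_N$ is given in
\emph{run-length form}. This is a list of intervals on which $A_v$ is constant,
with their endpoints in binary and one matrix for each interval. It covers a few
long jumps as well as batch sizes that are uniform on long intervals. We let
$b\geq1$ be an integer such that, for each $i$, the entries in row $i$ of all the
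$A_v$ have a common denominator $q_i\leq2^b$. We can take $b$ no larger than the
input length. Put
\begin{equation}\label{kappa}
\kappa=mN2^{mb},\qquad\text{so that}\qquad\log\kappa=O(mb+\log N).
\end{equation}

Repeated squaring makes a single Newton step cheap. The difficulty is to bound
the number of steps and the precision. The bounds of \cite{SEY} involve the
logarithm of the smallest positive entry of the solution, which may now be
exponential in the input length. For example, let phase 1 jump $N-1$ levels up
into phase 2. Let phases 2 and 3 always move down, with phase 2 turning into the
absorbing phase 3 with probability $1/2$ at each step. Then $G_{12}=2^{-N}$. Such
entries cannot be neglected. If two parts of a chain communicate only through
passages of this kind, their steady state masses depend on the ratio of two such
numbers. We therefore seek a small relative error in every entry.

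In this paper the following results are proved.
\begin{itemize}
\item Every entry of $G$, and every finite entry of $R$, can be computed in
floating-point form with relative error $\eps$, in deterministic time polynomial
in the input length and $\log(1/\eps)$ (Theorem~\ref{thm:poly}).
\item If the solution is finite, as $G$ always is, the exact Newton-Shamanskii
iteration reaches this accuracy after $O(mb+\log N)+2\log_2(1/\eps)$ updates of
the derivative. Without critical classes the last term becomes
$\log_2\log_2(2/\eps)$ (Theorem~\ref{thm:exact}). Some chains need
$\Omega(mb+\log N+\log(1/\eps))$ steps (Theorem~\ref{thm:lower}). Even for $N=2$,
the bounds in \cite{EWY,SEY} are of higher degree in $m$.
\item For irreducible positive recurrent chains, the steady state probabilities
of level $h$ can be computed to the same accuracy. The cost is also polynomial in
$h$ for the M/G/1 type, and in $\log h$ for the GI/M/1 type
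(Theorem~\ref{thm:steady}).
\item With long jumps in both directions the first passage problem is \#P-hard,
already for $m=1$ (Theorem~\ref{thm:hard}).
\end{itemize}

The main new estimate is Theorem~\ref{thm:tail}. It bounds the duration of a
passage conditioned on its final phase, with a constant polynomial in $\kappa$,
however unlikely that phase is. For unit jumps, conditional mean passage times
were bounded by Br\'azdil, Kiefer and Ku\v{c}era \cite{BKK}, and we use the same
martingale. We combine the estimate with the known fact that a Newton step
doubles the size of the derivation trees accounted for \cite{EKL,PSS}. Rounding
errors are absorbed into a slowly changing discount factor.

Section 2 defines the iteration, and Section 3 explains how to carry out its
steps when $N$ is exponentially large. Section 4 treats long jumps in both
directions. The convergence analysis is in Section 5, the steady state
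probabilities are in Section 6, and Section 7 concludes.

\section{Newton-Shamanskii Iteration}
Transposing \eqref{eqR} gives \eqref{eqG} with blocks $A_v^T$. In Sections 2, 3
and 5.3 we therefore study \eqref{eqG} with $A$ either row or column stochastic,
and $G$ stands for either $G$ or $R^T$. The numbers $b$ and $\kappa$ and the
closed classes always refer to the original blocks. Put
\[
\cA(X)=\sum_{v=0}^NA_vX^v,\qquad
\cA'_X(Z)=\sum_{v=1}^N\sum_{j=0}^{v-1}A_vX^jZX^{v-1-j}.
\]
Both $\cA(X)$ and its Fr\'echet derivative $\cA'_X$ increase with $X\geq0$.
Expanding the powers gives
\begin{equation}\label{convex}
\cA(X+Z)\geq\cA(X)+\cA'_X(Z)\qquad(X,Z\geq0).
\end{equation}

Let $G^{(n)}$ be the sum of all products $A_{v_1}\cdots A_{v_n}$ for which
$1+\sum_{i\leq r}(v_i-1)$ is positive for $r<n$ and zero for $r=n$. The usual
first passage decomposition \cite{Neuts89,Neuts81} gives
\begin{equation}\label{rec}
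G^{(n+1)}=\sum_vA_v\sum_{n_1+\dots+n_v=n}G^{(n_1)}\cdots G^{(n_v)},
\end{equation}
where all $n_i\geq1$. For $0<t\leq1$ define
\[
G(t)=\sum_{n\geq1}t^nG^{(n)},\qquad G^{[a]}(t)=\sum_{n=1}^at^nG^{(n)}.
\]
Then $G(t)$ is the minimal nonnegative solution of $X=t\cA(X)$, and $G(1)=G$.

We number the steps of the iteration $l=1,\dots,K$. Some of them, including the
first, are chosen as \emph{updates}. Fix $0\leq\gamma\leq1/4$ and set
\begin{equation}\label{param}
t_l=1-2\gamma+\frac{l\gamma}{K},\qquad\eta=\frac{\gamma}{2(N+1)K}.
\end{equation}
Starting from $X_0=0$, step $l$ forms
\begin{align}
\cJ_l&=\begin{cases}t_l\cA'_{X_{l-1}}&\text{if $l$ is an update},\\
\cJ_{l-1}&\text{otherwise},\end{cases}\label{ita}\\
Y_l&=X_{l-1}+\cJ_l^*\bigl(t_l\cA(X_{l-1})-X_{l-1}\bigr),\label{itb}
\end{align}
and stores any matrix $X_l$ with
\begin{equation}\label{itc}
(1-\eta)Y_l\leq X_l\leq Y_l.
\end{equation}
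We call the case $\gamma=0$ the \emph{exact iteration}. Under the hypotheses of
\cite{Guo} we have $\cJ_l^*=(I-\cJ_l)^{-1}$, and this is the iteration studied
there. In general, the correction in \eqref{itb} means the sum of the series
obtained by applying the powers of $\cJ_l$ to the residual. If every step of the
exact iteration is an update, we obtain Newton's iteration. A positive $\gamma$
leaves room for rounding.

\section{The Case of Long Jumps in One Direction}
A floating-point number is a number $a2^f$, where the integers $a\geq0$ and $f$
are both written in binary. Thus $2^{-N}$ has a short representation. Relative
errors below one require, in particular, that zeros be represented exactly.

Let $0<\theta\leq1/2$. A straight-line program with given nonnegative inputs is
called \emph{$\theta$-safe} if it uses only additions, multiplications, divisions
by nonzero numbers, and subtractions $x-y$ whose exact operands satisfy
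$y\leq(1-\theta)x$.

\begin{lemma}\label{lem:float}
Consider a $\theta$-safe program with $S$ operations, and let $0<\xi\leq1/2$. If
its inputs are given as floating-point numbers with relative error at most
$\xi(\theta/8)^S$, then its outputs can be computed with relative error at most
$\xi$. The time is polynomial in $S$, $\log(1/\theta)$, $\log(1/\xi)$ and the
length of the inputs. The length of each output exceeds that of the longest input
by at most a polynomial in the first three quantities.
\end{lemma}
\begin{proof}
Round each result with relative error at most $\xi(\theta/8)^S$. This takes
$O(S\log(8/\theta)+\log(1/\xi))$ significant bits. Suppose that the operands and
the rounding have relative errors at most $\zeta\leq\theta/16$. A rounded sum,
product or quotient then has relative error at most $5\zeta$. A difference has
relative error at most $\zeta(x+y)/(x-y)\leq2\zeta/\theta$ before rounding, unless
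$x=y=0$, when it is exact. Hence each operation multiplies the error bound by at
most $8/\theta$.

The absolute value of the binary logarithm of a nonzero result is at most twice
the largest such value for its nonzero operands, plus $\log_2(2/\theta)$. This
bounds the lengths of the exponents. In a sum or difference, an operand below the
rounding threshold of the other is dropped, so each operation takes polynomial
time.
\end{proof}

\begin{lemma}\label{lem:prog}
\begin{itemize}
\item[(a)] For $X\geq0$, the matrix $\cA(X)$ and the matrix of $\cA'_X$ are
computed by programs without subtraction, of size polynomial in the input length.
\item[(b)] Let $M\geq0$ be $n\times n$. If $M^*$ is finite and its diagonal
entries are at most $1/\theta$, then $M^*$ is computed by a $\theta$-safe program
of size $O(n^3)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have
\begin{equation}\label{blocks}
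\begin{bmatrix}X&I\\0&I\end{bmatrix}^n=
\begin{bmatrix}X^n&\sum_{j<n}X^j\\0&I\end{bmatrix},\quad
\begin{bmatrix}X&Z\\0&X\end{bmatrix}^n=
\begin{bmatrix}X^n&\sum_{j<n}X^jZX^{n-1-j}\\0&X^n\end{bmatrix}.
\end{equation}
By the first identity and repeated squaring, the sum of $X^v$ over a run takes
$O(\log N)$ matrix products. This gives $\cA(X)$. Applying the same procedure to
the second block matrix gives $\cA'_X(Z)$, and we let $Z$ range over the $m^2$
matrix units.

(b) Use Gauss-Jordan elimination in the form $M^{(0)}=M$ and
\[
M^{(r)}_{ij}=M^{(r-1)}_{ij}+
\frac{M^{(r-1)}_{ir}M^{(r-1)}_{rj}}{1-M^{(r-1)}_{rr}},\qquad r=1,\dots,n.
\]
Here $M^{(r)}_{ij}$ is the total weight of the nonempty paths from $i$ to $j$
whose intermediate indices are at most $r$. Hence $M^*=I+M^{(n)}$ and
$\sum_{j\geq0}(M^{(r-1)}_{rr})^j\leq M^*_{rr}\leq1/\theta$. It follows that
$M^{(r-1)}_{rr}\leq1-\theta$.
\end{proof}

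With $s$ runs, an update takes $O(sm^5\log N+m^6)$ operations. Any other step
reuses $\cJ_l^*$ and takes $O(sm^3\log N+m^4)$. We avoid the Schur decomposition
used in \cite{PTV,Guo} because it mixes entries of very different sizes. For
$\gamma>0$, Lemmas~\ref{lem:inv} and~\ref{lem:star} will show that the whole step
is $\eta$-safe.

\section{The Case of Long Jumps in Both Directions}
The chains \eqref{chains} move by at most one level in one of the two directions.
Downward jumps of length up to $D$ can be added to an M/G/1-type MC by cutting
them into unit steps, at the price of $m(D-1)$ further phases. The cost of our
method is then polynomial in $D$ and $\log N$. The next theorem shows that $D$
cannot be replaced by $\log D$, unless all \#P problems can be solved in
polynomial time. Related hardness results for counters with binary updates appear
in \cite{HKOW,HK}.

\begin{theorem}\label{thm:hard}
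Consider a random walk on the integers with independent, identically distributed
steps. Its finitely many step values are given in binary with rational
probabilities, and exactly one of them is negative. Let $\psi$ be the probability
that the walk, started at $1$, ever reaches a level $\leq0$. Computing $\psi$ with
absolute error $2^{-j}$, where $j$ is given in unary, is \#P-hard under
polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
Counting the perfect matchings of a bipartite graph is \#P-hard \cite{Val}. Let
the graph have vertices $0,\dots,2n-1$ and $r\geq1$ edges. Put $\beta=n+1$,
$\Lambda=\beta^{2n}$ and $S=\sum_{i<2n}\beta^i$, and give the edge $\{i,i'\}$ the
value $\beta^i+\beta^{i'}$. Adding at most $n$ edge values causes no carry in base
$\beta$, so the sum is less than $\Lambda$. A sum of $n$ edge values equals $S$
exactly when the edges form a perfect matching. Let $\nu(y)$ count the sequences
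of $n$ edges whose sum is less than $y$. The number of perfect matchings is
$(\nu(S+1)-\nu(S))/n!$.

Fix $y\in\{S,S+1\}$, and put $D=n\Lambda+y$ and $\alpha=1/(8(r+1)^{n+2})$. For
each edge value $a$, the walk has a step $\Lambda+a$ of probability $\alpha$. It
has the step $-D$ with probability $\alpha$, and the \emph{large} step $(n+2)D$
with the remaining probability.

After $l<n$ edge steps, the step $-D$ always leads to a level $\leq0$. After $n$
edge steps it does so exactly when the edge values add up to less than $y$. Hence
\[
\psi=\sum_{l<n}r^l\alpha^{l+1}+\nu(y)\alpha^{n+1}+\psi',
\]
where $\psi'$ accounts for the passages that contain a large step or have more
than $n+1$ steps.

The probability that the first $n+2$ steps include no large step is
$((r+1)\alpha)^{n+2}$. If $h$ is the current level, then $(2\alpha)^{h/D}$ is a
supermartingale, since $\frac12+r\alpha+(2\alpha)^{n+2}\leq1$. After a large step
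from a positive level, the probability of reaching a level $\leq0$ is therefore
at most $(2\alpha)^{n+2}$. Thus
\[
0\leq\psi'\leq2((r+1)\alpha)^{n+2}=\alpha^{n+1}/4.
\]
An approximation of $\psi$ within $\alpha^{n+1}/8$ determines the integer
$\nu(y)$, and all numbers involved have polynomial length.
\end{proof}

\section{Convergence Analysis}
From now on $c$ denotes a positive absolute constant, which may change from one
occurrence to the next. Since $\kappa\geq2N\geq4$, constant factors and fixed
powers of $m$, $N$ and $b$ can be absorbed into $\kappa^c$.

\subsection{Preliminary}
We remove the boundary from \eqref{chains}. The resulting \emph{walk} $(h_n,i_n)$
lives on $\mathbb{Z}\times\{1,\dots,m\}$. With probability $(A_v)_{ij}$ it moves
from $(h,i)$ to $(h+v-1,j)$ for the M/G/1 type, and to $(h+1-v,j)$ for the GI/M/1
type. A step changes the level by at most $N$, and every possible step has
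probability at least $2^{-b}$. The \emph{weight} of a path is the product of the
probabilities of its steps. A path is \emph{positive} if all its levels are at
least 1.

The first lemma is the standard hill-cutting argument for one-counter systems;
see \cite{CCHPW,EWY}.

\begin{lemma}\label{lem:short}
Suppose that there is a path from $x$ to $y$, and that their levels differ by
$d\geq0$. Then there is such a path with at most $\kappa^c(d+1)$ steps. If $x$ and
$y$ are at level 1 and the given path is positive, the short path can be chosen
positive.
\end{lemma}
\begin{proof}
Cut the jumps into unit steps, using auxiliary phases that record the target
phase and the remaining change of level. There are at most $n=2mN$ phases in all.
Take a shortest path of the required kind, and fix a time at which it is highest.

Suppose that its top is at least $n^2$ levels above both endpoints. For each
level from the higher endpoint to the top, record the phase at the last visit up
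to the fixed time and at the first visit from that time on. Two levels $h<h'$ have
the same record. Replace the part between the two visits to $h$ by the part
between the two visits to $h'$, lowered by $h'-h$. The new part stays at levels
$\geq h$, and the path becomes shorter. This is a contradiction.

When positivity is not required, the same argument applies to the lowest point. A
shortest path repeats no state, so its length is at most $n(d+2n^2)$.
\end{proof}

Let $\sigma$ be the first time at which the phase is in a closed class. Let
$\mu_i$ be the mean change of level in one step from phase $i$. The \emph{drift}
of a closed class with stationary vector $p$ is $\delta=p^T\mu=\pm(\rho-1)$.

\begin{lemma}\label{lem:class}
From every initial state, $\Pr(\sigma>n)\leq2\exp(-n/\kappa)$. Every closed class
$\cC$ has the following properties.
\begin{itemize}
\item[(a)] $p_i\geq1/\kappa$ for $i\in\cC$, and either $\delta=0$ or
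$|\delta|\geq1/\kappa$.
\item[(b)] There is a function $f$ on $\cC$ with $|f|\leq2\kappa$ such that, for
the walk started in $\cC$, the process $h_n+f(i_n)-n\delta$ is a martingale. Its
increments are at most $5\kappa$ in absolute value.
\item[(c)] If $\delta=0$, all states with phase in $\cC$ are recurrent for the
walk.
\end{itemize}
\end{lemma}
\begin{proof}
A set of phases that can be reached at all is reached within $m$ steps with
probability at least $2^{-mb}$. This gives the bound on $\sigma$. It also shows
that mean hitting times of phases within $\cC$ are at most $m2^{mb}$.

(a) By the Markov chain tree theorem \cite{LP}, $p_i=T_i/\sum_jT_j$, where $T_i$
is the total weight of the spanning trees of $\cC$ directed towards $i$. We have
$0<T_i\leq1$, and $T_i\prod_{j\neq i}q_j$ and $q_i\mu_i$ are integers. Hence
$T_i\geq2^{-mb}$, and $\sum_iT_i\mu_i$ is zero or at least $2^{-mb}$ in absolute
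value.

(b) Fix a phase $j\in\cC$. Let $f(i)$ be the expected sum of $\mu_{i_n}-\delta$
over the times before the first visit to $j$, starting from $i$, so that
$f(j)=0$. Then $|f|\leq2Nm2^{mb}=2\kappa$. The equation $f=\mu-\delta e+Af$ holds
at every phase of $\cC$ other than $j$. Multiplying by $p^T$ shows that it holds
at $j$ too. This is the martingale property, and the increments are at most
$2N+4\kappa\leq5\kappa$.

(c) The levels at successive visits to one phase form a random walk on
$\mathbb{Z}$ with integrable steps. By (b) and optional stopping, the steps have
mean zero. Such a walk is recurrent by the Chung-Fuchs theorem \cite{Dur}.
\end{proof}

A particular path of length $\ell$ may have a weight that is exponentially small
in $\ell$. The next bound is nevertheless linear in $\ell$. It is an instance of
the comparison of a nonreversible chain with its symmetrization; see \cite{GL}.

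\begin{lemma}\label{lem:visits}
Let $z$ be a state with phase in a closed class $\cC$. Suppose that a path of
length $\ell$ leads from $z$ to a set $Y$ of states. Then, from any initial state,
the expected number of visits to $z$ before entering $Y$ is at most
$2\kappa^2\ell$.
\end{lemma}
\begin{proof}
We may assume that $z\notin Y$, that the path repeats no state, and that the walk
starts at $z$. Let $\Pi$ be the transition kernel on $\mathbb{Z}\times\cC$. The
measure $\lambda(h,i)=p_i$ is invariant for $\Pi$.

Take a finite set $\Omega\subset\mathbb{Z}\times\cC$ that contains $z$ and is
disjoint from $Y$. Let $g(x)$ be the expected number of visits to $z$ before
leaving $\Omega$, starting from $x$. This is finite because $Y$ can be reached
from $z$. The function $g$ vanishes outside $\Omega$, and on $\Omega$ the function
$g-\Pi g$ is the indicator of $z$. By invariance,
\begin{align*}
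g(z)\geq\lambda(z)g(z)&=\sum_x\lambda(x)g(x)(g-\Pi g)(x)\\
&=\frac12\sum_{x,x'}\lambda(x)\Pi(x,x')\bigl(g(x)-g(x')\bigr)^2
\geq\frac{g(z)^2}{2\kappa^2\ell}.
\end{align*}
In the last step we kept only the edges of the path, on which
$\lambda(x)\Pi(x,x')\geq\kappa^{-2}$, and used the Cauchy-Schwarz inequality. Now
let $\Omega$ increase to the complement of $Y$.
\end{proof}

\subsection{The length of a conditioned path}
Let $\Gamma(x,y)$ be the total weight of the positive paths from $x$ to $y$,
including the path of length zero if $x=y$. It is the expected number of visits
to $y$ before the walk reaches a level $\leq0$. If $F(x,y)$ is the probability of
at least one such visit, then
\begin{equation}\label{green}
\Gamma(x,y)=F(x,y)\Gamma(y,y).
\end{equation}

\begin{theorem}\label{thm:tail}
Let $x$ and $y$ be states at level 1 with $0<\Gamma(x,y)<\infty$. Let $\Q$ be the
probability measure on positive paths from $x$ to $y$ that is proportional to
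weight, and let $L$ be the length of the path. Then for all $n\geq1$,
\begin{equation}\label{taila}
\Q(L\geq n)\leq\kappa^c/\sqrt n.
\end{equation}
If the phase of $y$ is not in a critical class, then also
\begin{equation}\label{tailb}
\Q(L\geq n)\leq\exp(\kappa^c-n/\kappa^c).
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:short} provides a positive path of length at most $\kappa^c$, so
\begin{equation}\label{lowG}
\Gamma(x,y)\geq\exp(-\kappa^c).
\end{equation}

We first prove \eqref{tailb}. If the phase of $y$ is in no closed class, the walk
can be at $y$ at time $n$ only if $\sigma>n$. Suppose instead that it is in a
closed class with $\delta\neq0$. If $\sigma\leq n/(4\kappa^2)$ and the walk is at
$y$ at time $n$, then between times $\sigma$ and $n$ the martingale of that class
changes by at least
\[
|\delta|(n-\sigma)-N\sigma-4\kappa\geq\frac{n}{2\kappa}-4\kappa
\]
in absolute value. For $n\geq16\kappa^2$ this is at least $n/(4\kappa)$. By
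Azuma's inequality \cite{LP}, applied conditionally on the past at time $\sigma$,
such a change has probability at most $2\exp(-n/(800\kappa^4))$. Together with the
bound on $\sigma$, this shows in both cases that the walk is at $y$ at time $n$
with probability at most $4\exp(-n/\kappa^c)$. Summing over the lengths $\geq n$
and using \eqref{lowG} gives \eqref{tailb}. Since probabilities are at most one,
\eqref{tailb} implies \eqref{taila}.

For the rest of the proof, the phase of $y$ lies in a critical class $\cC$. By
Lemma~\ref{lem:class}(c), reachability between states with phase in $\cC$ is
symmetric, and the walk started at such a state almost surely visits every state
that it can reach. By \eqref{green}, $\Gamma(z,y)\leq\Gamma(y,y)<\infty$ for all
$z$.

\medskip\noindent\emph{Step 1. If $z$ has level $h\geq1$ and $\Gamma(z,y)>0$, then}
\begin{equation}\label{diag}
\Gamma(z,z)\leq\kappa^ch.
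\end{equation}
If the phase of $z$ is in no closed class, then $\Gamma(z,z)$ is at most the mean
of $\sigma$, which is at most $\kappa^c$. Otherwise that phase is in $\cC$. Since
$y$ is recurrent and $\Gamma(y,y)$ is finite, a level $\leq0$ can be reached from
$y$, and hence from $z$. The first such level on a path is greater than $-N$. By
Lemma~\ref{lem:short}, a path of length at most $\kappa^ch$ leads from $z$ to the
set of states with level $\leq0$. Lemma~\ref{lem:visits} gives \eqref{diag}.

\medskip\noindent\emph{Step 2. There is $h_0\leq\kappa^c$ with the following
property. If $z$ has phase in $\cC$ and level $h\geq h_0$, and $z'$ is reachable
from $z$ and has level at least $h$, then}
\begin{equation}\label{harnack}
\Gamma(z',y)\leq2\Gamma(z,y).
\end{equation}
Assume $h>N$. Let $Z$ be the set of states reachable from $z$ whose level lies in
$(h-N,h]$, and let $z^*$ maximize $\Gamma(\cdot,y)$ on $Z$. Every path from $z'$
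to $y$ meets $Z$, so $\Gamma(z',y)\leq\Gamma(z^*,y)$. Also
$\Gamma(z,y)\geq F(z,z^*)\Gamma(z^*,y)$. It suffices to prove $F(z,z^*)\geq1/2$.

The set $Z$ has at most $mN$ elements. By Lemma~\ref{lem:short}, each has a path
of length at most $\kappa^c$ to $z^*$. By Lemma~\ref{lem:visits}, the expected
number of visits to $Z$ before hitting $z^*$ is at most $\kappa^{c_1}$, for an
absolute constant $c_1$. This bound does not depend on $h$.

From a state of $Z$, run the walk until the first positive time at which its level
is $>h-N$ or $\leq0$. Call the second outcome a \emph{descent}. Up to this time,
\[
h+N+2\kappa-h_n-f(i_n)
\]
is a nonnegative martingale. It starts at a value at most $5\kappa$, and it is at
least $h$ at the end of a descent. So a descent has probability at most
$5\kappa/h$.

Suppose that the walk from $z$ reaches a level $\leq0$ before $z^*$. At its last
earlier visit to a level $>h-N$ it is in $Z$, and a descent begins there. By the
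Markov property and a union bound over the visits to $Z$, this has probability at
most $5\kappa^{c_1+1}/h$. The walk hits $z^*$ almost surely, so $F(z,z^*)\geq1/2$
for $h\geq h_0:=10\kappa^{c_1+1}$.

\medskip\noindent\emph{Step 3. The highest level $\widehat h$ of the path
satisfies}
\begin{equation}\label{height}
\Q(\widehat h\geq H)\leq\kappa^c/H\qquad(H\geq1).
\end{equation}
Let $z$ be as in Step 2, with level $h<H$. Until a level $\leq0$ is reached,
$h_n+f(i_n)+N+2\kappa$ is a nonnegative martingale. Hence the walk from $z$
reaches a level $\geq H$ before a level $\leq0$ with probability at most
$(h+5\kappa)/H$. Apply \eqref{harnack} to the first state of level $\geq H$. It
follows that the positive paths from $z$ to $y$ that reach such a level have total
weight at most
\begin{equation}\label{cont}
\frac{2(h+5\kappa)}{H}\,\Gamma(z,y).
\end{equation}

Now cut a positive path from $x$ to $y$ at the first time, if any, at which its
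phase is in $\cC$ and its level is at least $h_0$. Up to and including that time,
or along the whole path if there is no such time, all levels are at most
$\Lambda=h_0+N+N\sigma$. The value of $\Lambda$ is determined by the part before
the cut. If $\Lambda<H$, we apply \eqref{cont} to the part after the cut. This
gives
\[
\Q(\widehat h\geq H)\leq\Q(\Lambda\geq H)+\frac{2\E_\Q(\Lambda+5\kappa)}{H}
\leq\frac{3\E_\Q\Lambda+10\kappa}{H}.
\]
Finally, cutting at time $n$ and using \eqref{lowG} and \eqref{diag}, we find
\[
\Q(\sigma>n)\leq\frac{\Pr(\sigma>n)\,\Gamma(y,y)}{\Gamma(x,y)}
\leq\exp(\kappa^c-n/\kappa).
\]
Hence $\E_\Q\sigma\leq\kappa^c$, which proves \eqref{height}.

\medskip\noindent\emph{Step 4.} Let $z$ have level $h\geq1$ and $\Gamma(z,y)>0$. By
\eqref{green}, the expected number of visits to $z$ under $\Q$ is
\[
\frac{\Gamma(x,z)\Gamma(z,y)}{\Gamma(x,y)}
=\Q(\text{the path visits }z)\,\Gamma(z,z).
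\]
By \eqref{height} and \eqref{diag} this is at most $\kappa^c$, whatever $h$ is. The
expected number of visits to levels below $H$ is therefore at most $\kappa^cH$.
Markov's inequality gives
\[
\Q(L\geq n)\leq\kappa^c/H+\kappa^cH/n,
\]
and $H=\sqrt n$ yields \eqref{taila}.
\end{proof}

Let $\Gamma^{(n)}$ be the $m\times m$ matrix of the weights of positive paths of
length $n$ from level 1 to level 1. The last factor of every product in
$G^{(n+1)}$ is $A_0$. For the M/G/1 type this gives $G^{(n+1)}=\Gamma^{(n)}A_0$.
For the GI/M/1 type, transposition reverses the products, and the corresponding
term of $R$ is $A_0\Gamma^{(n)}$. A finite entry of either solution is thus a
nonnegative combination of finite numbers $\Gamma(x,y)$. Returning to the
convention of Section 2, we obtain in both cases
\begin{equation}\label{trunc}
G_{ij}-G^{[n]}(1)_{ij}\leq\frac{\kappa^c}{\sqrt n}\,G_{ij}
\qquad\text{whenever }G_{ij}<\infty.
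\end{equation}
If there is no critical class, the factor $\kappa^c/\sqrt n$ can be replaced by
$\exp(\kappa^c-n/\kappa^c)$.

\subsection{Monotone convergence}
The next lemma describes one step. Parts (a) and (b) correspond to the
monotonicity lemmas of \cite{Guo}, and part (c) is the doubling property of
\cite{EKL,PSS}.

\begin{lemma}\label{lem:step}
Let $0<t\leq1$ and let $G(t)$ be finite. Suppose that
\begin{itemize}
\item[(i)] $X\leq t\cA(X)$,
\item[(ii)] $0\leq X\leq G(t)$,
\item[(iii)] $0\leq\cJ\leq t\cA'_X$.
\end{itemize}
Then $Y=X+\cJ^*(t\cA(X)-X)$ is finite, and
\begin{itemize}
\item[(a)] $Y\leq t\cA(Y)$,
\item[(b)] $X\leq Y\leq G(t)$,
\item[(c)] if $\cJ=t\cA'_X$ and $X\geq G^{[a]}(u)$, where $a\geq0$ is an integer
and $0<u\leq t$, then $Y\geq G^{[2a+2]}(u)$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{convex}, the matrix $D=G(t)-X\geq0$ satisfies
$D\geq t\cA(X)-X+\cJ(D)$. Iterating this inequality shows that the nonnegative
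series for $Y-X$ is bounded by $D$. This proves (b). Moreover,
$Y=t\cA(X)+\cJ(Y-X)$, so (a) follows from (iii) and \eqref{convex}.

For (c), put $W=G^{[a]}(u)$. Since $W\leq X\leq Y$, \eqref{convex} gives
\[
Y=t\bigl(\cA(X)+\cA'_X(Y-X)\bigr)\geq u\bigl(\cA(W)+\cA'_W(Y-W)\bigr).
\]
Let $a\leq n\leq2a+1$. Among positive integers whose sum is at most $n$, at most
one exceeds $a$. Hence \eqref{rec} gives
\[
G^{[n+1]}(u)\leq u\bigl(\cA(W)+\cA'_W(G^{[n]}(u)-W)\bigr).
\]
Thus $Y\geq G^{[n]}(u)$ implies $Y\geq G^{[n+1]}(u)$. Induction from $n=a$ proves
(c).
\end{proof}

\begin{lemma}\label{lem:inv}
Let $G(1-\gamma)$ be finite. Then the iteration \eqref{ita}--\eqref{itc} is well
defined, and for $1\leq l\leq K$,
\begin{equation}\label{inv}
X_{l-1}\leq(1-\eta)t_l\cA(X_{l-1}),\quad0\leq X_{l-1}\leq G(t_l),\quad
0\leq\cJ_l\leq t_l\cA'_{X_{l-1}}.
\end{equation}
If $k$ of the $K$ steps are updates, then
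\begin{equation}\label{sandwich}
G^{[2^k]}(1-3\gamma)\leq X_K\leq G(1-\gamma).
\end{equation}
\end{lemma}
\begin{proof}
The relations \eqref{inv} hold for $l=1$. Assume them for some $l<K$, so that
Lemma~\ref{lem:step} applies to step $l$. By \eqref{param},
\[
(1-\eta)^{N+1}\frac{t_{l+1}}{t_l}\geq
\Bigl(1-\frac{\gamma}{2K}\Bigr)\Bigl(1+\frac{\gamma}{K}\Bigr)\geq1.
\]
Since $\cA$ has degree at most $N$ and $X_l\geq(1-\eta)Y_l$, we get
\[
(1-\eta)t_{l+1}\cA(X_l)\geq t_l\cA(Y_l)\geq Y_l\geq X_l
\]
and
\[
t_{l+1}\cA'_{X_l}\geq t_l\cA'_{Y_l}\geq t_l\cA'_{X_{l-1}}\geq\cJ_l.
\]
Also $X_l\leq Y_l\leq G(t_l)\leq G(t_{l+1})$. This proves \eqref{inv} for $l+1$. At
the last step, Lemma~\ref{lem:step}(b) gives $X_K\leq G(t_K)=G(1-\gamma)$.

For the lower bound put $u_l=(1-2\gamma)(1-\eta)^l$, which is at most $t_1$. Let
$a_0=0$, let $a_l=2a_{l-1}+2$ at an update, and let $a_l=a_{l-1}$ otherwise. The
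polynomial $G^{[a]}(u)$ has nonnegative coefficients and no constant term, so
\[
(1-\eta)G^{[a]}(u)\geq G^{[a]}((1-\eta)u).
\]
By Lemma~\ref{lem:step}(b), (c) and induction, $X_l\geq G^{[a_l]}(u_l)$. Finally,
$a_K=2^{k+1}-2\geq2^k$ and $u_K\geq1-2\gamma-K\eta\geq1-3\gamma$.
\end{proof}

\begin{theorem}\label{thm:exact}
Suppose that the minimal nonnegative solution $G$ is finite, as it always is for
the M/G/1 type. Then the exact iteration is well defined and increasing. If $k$ of
its $K$ steps are updates, then
\[
0\leq G-X_K\leq\kappa^c2^{-k/2}\,G.
\]
If there is no critical class, then also
\[
0\leq G-X_K\leq\exp(\kappa^c-2^k/\kappa^c)\,G.
\]
For $0<\eps\leq1/2$, all entries thus have relative error at most $\eps$ after
$O(mb+\log N)+2\log_2(1/\eps)$ updates. Without critical classes,
$O(mb+\log N)+\log_2\log_2(2/\eps)$ updates suffice.
\end{theorem}
\begin{proof}
Take $\gamma=0$ in Lemma~\ref{lem:inv}. Monotonicity follows from
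Lemma~\ref{lem:step}(b). The error bounds follow from \eqref{sandwich} and the two
forms of \eqref{trunc}, with $n=2^k$.
\end{proof}

When the number of steps between updates is bounded, the first count has the
right order in all its parameters at once.

\begin{theorem}\label{thm:lower}
For all $m,N\geq2$ and $b\geq1$ there is an M/G/1-type equation with these
parameters that has the following property. For $0<\eps\leq1/4$ and any choice of
updates, the exact iteration needs at least
\[
(m-1)b+\log_2\frac{N-1}{\eps}-3
\]
steps to bring the absolute error of every entry down to $\eps$.
\end{theorem}
\begin{proof}
Put $(A_0)_{mm}=(A_2)_{mm}=1/2$. For $i<m$ put $(A_N)_{i,i+1}=2^{-b}$ and
$(A_N)_{i1}=1-2^{-b}$. All other entries are zero. The last column of $G$ is $e$
and its other columns vanish, so the iterates also vanish outside the last column.

Let $x_l=(X_l)_{mm}$ and $w_l=1-x_l$. The numbers $x_l$ follow the scalar
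iteration for $x=(1+x^2)/2$. Hence $w_l=w_{l-1}-w_{l-1}^2/(2w')$, where
$w'\geq w_{l-1}$ is the value used at the latest update. Therefore
$w_K\geq2^{-K}$.

By Lemma~\ref{lem:step}(a) we have $X_K\leq\cA(X_K)$. For $i<m$ this reads
\[
(X_K)_{im}\leq x_K^{N-1}\sum_jA_{ij}(X_K)_{jm}.
\]
Iterating gives $(X_K)_{1m}\leq\E\,x_K^{(N-1)\sigma}$, where $\sigma$ is the time
needed to reach phase $m$ from phase 1. Each value of $\sigma$ has probability at
most $2^{-(m-1)b}$. So, with probability at least $1/2$, we have
$(N-1)\sigma\geq D:=(N-1)2^{(m-1)b-1}$. It follows that
\[
G_{1m}-(X_K)_{1m}\geq\tfrac12\bigl(1-\exp(-2^{-K}D)\bigr).
\]
If this is at most $\eps\leq1/4$, then $2^{-K}D\leq4\eps$, which is the claim.
\end{proof}

One more bound is needed to carry out the steps in finite precision.

\begin{lemma}\label{lem:star}
Let $\gamma>0$. Then $G(1-\gamma)$ is finite. Each $\cJ_l^*$ is finite, and its
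diagonal entries are at most $2/\gamma$.
\end{lemma}
\begin{proof}
Put $u=1-\gamma/2$ and $t=(1-\gamma)/u\leq1-\gamma/2$. Since $A$ has spectral
radius 1, the vector $w=(uA)^*e$ is finite and positive, and $uAw\leq w$. With
$D=\operatorname{diag}(w)$, the blocks $\widehat A_v=uD^{-1}A_vD$ have a
substochastic sum $\widehat A$. The matrix $\widehat G=D^{-1}G(1-\gamma)D$ is their
first passage matrix with discount $t$. It is therefore finite, and
$d=e-\widehat Ge$ satisfies $0\leq d\leq e$.

Let $M=t\sum_v\widehat A_v\sum_{j<v}\widehat G^j$. Then
\[
Md=t\sum_v\widehat A_v(I-\widehat G^v)e=t\widehat Ae-\widehat Ge\leq d-(1-t)e.
\]
Hence $M^*e\leq d/(1-t)\leq(2/\gamma)e$.

Put $\widehat\cJ(Z)=D^{-1}\cJ_l(DZD^{-1})D$. By \eqref{inv},
$\cJ_l\leq(1-\gamma)\cA'_{G(1-\gamma)}$. Since $\widehat Ge\leq e$, this gives
$\widehat\cJ(Z)e\leq MZe$ for $Z\geq0$. Taking a matrix unit for $Z$, we see that
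all entries of $\widehat\cJ^*$ are at most $2/\gamma$. The matrices of
$\widehat\cJ^*$ and $\cJ_l^*$ are diagonally similar, so they have the same
diagonal.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $A_0,\dots,A_N$ be nonnegative rational matrices with stochastic sum, given in
run-length form, and let $\eps=2^{-r}$ for an integer $r\geq1$. In deterministic
time polynomial in the input length and $r$, one can compute floating-point
matrices $\widetilde G$ and $\widetilde R$ such that
\[
(1-\eps)G\leq\widetilde G\leq G
\]
and
\[
(1-\eps)R_{ij}\leq\widetilde R_{ij}\leq R_{ij}\qquad\text{whenever }R_{ij}<\infty.
\]
They are obtained from \eqref{ita}--\eqref{itc} with $O(mb+\log N+\log(1/\eps))$
updates and any polynomially bounded number of other steps.
\end{theorem}
\begin{proof}
We use the convention of Section 2. With the constant in \eqref{trunc}, choose the
least $k\geq1$ such that $\kappa^c2^{-k/2}\leq\eps/2$. Put $\gamma=\eps2^{-k}/6$ and
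run $K$ steps, of which $k$ are updates. By Lemma~\ref{lem:star} and
\eqref{sandwich},
\[
G\geq X_K\geq(1-3\gamma)^{2^k}G^{[2^k]}(1)\geq(1-\eps/2)\,G^{[2^k]}(1).
\]
By \eqref{trunc}, $(X_K)_{ij}\geq(1-\eps)G_{ij}$ for every finite entry.

It remains to implement the steps. By Lemma~\ref{lem:prog}, the matrix
$(1-\eta/2)Y_l$ is the output of a program of polynomial size. Its inputs are
rational numbers of polynomial length, the iterate $X_{l-1}$, and the iterate used
at the latest update. The subtractions in the residual are $\eta$-safe by
\eqref{inv}. Those in $\cJ_l^*$ are $\eta$-safe by Lemmas~\ref{lem:prog}(b)
and~\ref{lem:star}, because $\eta\leq\gamma/2$.

Since $\log(1/\eta)$ is polynomially bounded, Lemma~\ref{lem:float} evaluates this
program with relative error $\eta/2$ in polynomial time. The result satisfies
\eqref{itc}, and we store it as $X_l$. Each step adds at most a fixed polynomial to
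the length of the stored numbers, so the total time is polynomial.
\end{proof}

\section{Steady State Probabilities}
We now restore the boundary. Let all blocks of \eqref{chains} be rational. Let the
sequence $B_1,B_2,\dots$ have finitely many nonzero terms and be given in
run-length form. We write $\pi_h$ for the row vector of the steady state
probabilities of level $h$.

\begin{lemma}\label{lem:mean}
If $P$ is irreducible and positive recurrent, then the walk started at level 1, in
any phase, reaches a level $\leq0$ in mean time at most $\kappa^c$.
\end{lemma}
\begin{proof}
Start in a closed class at a level $h>1+4\kappa$. The time $T$ needed to reach a
level $\leq1$ has the same law for the walk as for $P$, so its mean is finite.
Optional stopping in Lemma~\ref{lem:class}(b) gives
$\delta\,\E T\leq1-h+4\kappa<0$. Hence every closed class has
$\delta\leq-1/\kappa$.

Next start in a closed class at any level $h\geq1$, and let $T$ be the time needed
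to reach a level $\leq0$. Stopping at $\min(T,n)$ and letting $n$ grow gives
$\E T\leq\kappa(h+5\kappa)$. From level 1 and an arbitrary phase, the level at time
$\sigma$ is at most $1+N\sigma$. The mean time is therefore at most
$\E\sigma+\kappa(1+N\E\sigma+5\kappa)\leq\kappa^c$.
\end{proof}

\begin{theorem}\label{thm:steady}
Let $P$ be given as above, irreducible and positive recurrent. Every entry of
$\pi_h$ can be computed in floating-point form with relative error $\eps$, in
deterministic time polynomial in the input length, $\log(1/\eps)$, and
\begin{itemize}
\item[(a)] $h$, if $P$ is of M/G/1 type,
\item[(b)] $\log(h+2)$, if $P$ is of GI/M/1 type.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to obtain $\pi_h$ from the data and $G$ or $R$ by a $\kappa^{-c}$-safe
program of polynomial size. Theorem~\ref{thm:poly} then supplies the inputs with
the accuracy required in Lemma~\ref{lem:float}. We use the algorithm of Grassmann,
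Taksar and Heyman \cite{GTH}, whose entrywise accuracy was analyzed in \cite{OC}.
It computes the stationary vector of an irreducible stochastic matrix of order $n$
with $O(n^3)$ additions, multiplications and divisions, and no subtraction.

(a) We compute $\pi_0,\dots,\pi_h$ together and may assume $h\geq1$. Observe the
chain only at levels $0,\dots,h$. A transition to level $h+n$, with $n\geq1$, is
followed by a passage to level $h$, whose phase change is given by $G^n$. By
\eqref{blocks}, the transition matrix of the observed chain is computed from $G$ by
a program of polynomial size without subtraction. The same then holds for its
stationary vector $\widetilde\pi$.

Let $\tau$ be the vector of mean times needed to go down one level. Conditioning on
the first step gives $\tau=e+M\tau$, where $M=\sum_vA_v\sum_{j<v}G^j$. By
Lemma~\ref{lem:mean}, $e\leq\tau\leq\kappa^ce$. Hence $M$ has spectral radius less
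than 1 and $\tau=M^*e$. So Lemma~\ref{lem:prog}(b) applies to $M$ with
$\theta=\kappa^{-c}$.

The mean time needed to go down $n$ levels is $\sum_{j<n}G^j\tau$. Summing over runs
by means of \eqref{blocks}, we obtain without further subtraction the mean time
$\overline T$ between observations, for the initial distribution $\widetilde\pi$.
Finally, $(\pi_0,\dots,\pi_h)=\widetilde\pi/\overline T$.

(b) We use the following facts from \cite{Neuts81}. For $n\geq1$, the entry
$(R^n)_{ij}$ is the expected number of visits of the walk to $(n,j)$, starting from
$(0,i)$, before it returns to a level $\leq0$. We have $\pi_h=\pi_1R^{h-1}$ for
$h\geq1$. The chain observed at levels 0 and 1 has the transition matrix
\[
\begin{bmatrix}B_0&C\\ \sum_{n\geq1}R^{n-1}B_n&\sum_{v\geq1}R^{v-1}A_v\end{bmatrix},
\]
and $(\pi_0,\pi_1)$ is its invariant vector normalized by $\pi_0e+\pi_1R^*e=1$.

The first fact and Lemma~\ref{lem:mean} give $R^*e\leq\kappa^ce$. Thus $R$ is
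finite, and Lemma~\ref{lem:prog}(b) applies to it. All other operations are free of
subtraction, and $R^{h-1}$ is found by repeated squaring.
\end{proof}

The difference between (a) and (b) has a combinatorial source. Consider an
M/G/1-type MC that leaves level 0, adds each of the integers $a_1,\dots,a_n>0$ with
probability $1/2$, and then descends to level 0 in a final phase. On its recurrent
class, the steady state probability of level $h\geq1$ in that phase is proportional
to the number of subsets of the $a_i$ with sum at least $h$.

\section{Conclusions}
For rational data in run-length form, the Newton-Shamanskii iteration computes $G$
and the finite entries of $R$ to any relative accuracy in polynomial time, although
$N$ may be exponentially large and the entries doubly exponentially small. The
number of derivative updates is linear in $mb+\log N+\log(1/\eps)$, for every
drift. Theorem~\ref{thm:hard} shows that the restriction to short jumps in one
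direction is essential. These are complexity results: the working precision grows
polynomially with the input, and we have not tested the method numerically. We do
not know whether an update can be made as cheap in $m$ as with the Schur
decomposition of \cite{PTV} while keeping the entrywise guarantee.

\end{document}
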